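# Exact Implementation with Bounded Public Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a mechanism is followed by an aftermarket, publishing the agents' payments reveals information about their valuations. Bos and Pollrich (2026) show that public transfers approximate hidden ones, in approximate equilibrium and with payments that may diverge. We show that, with independent atomless valuations, the equivalence is exact in two leading environments and needs only bounded payments. In the first, the aftermarket responds to each agent through one monotone statistic, such as the posterior mean. Under a single-crossing condition, public transfers then replicate every mechanism that satisfies a regularity condition, including every mechanism with finitely many signals. In the second, the aftermarket concerns only the winner and may depend on the entire posterior about her. Public transfers then replicate every cutoff mechanism. For regular mechanisms and aftermarkets described by finitely many continuous equilibrium conditions, uniformly bounded approximation is equivalent to exact replication, and both are characterized by finitely many linear equations. These equations can fail with two statistics per agent. Our payment rules are random and involve the losers.

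## 1 Introduction

A designer who cares about an aftermarket has to control what outsiders learn from her mechanism. Public payments seem to stand in the way. Incentive compatibility typically requires higher types to pay more on average, so an observer of the payments must learn something about types.

Bos and Pollrich (2026) confine this leakage to an event of small probability, on which the agents make very large transfers. This yields an $\varepsilon$-equilibrium close to any outcome implementable with hidden transfers. They leave open when such an approximation is possible with uniformly bounded transfers.

This paper starts from the observation that the leakage need not be small. It only needs to be useless to the aftermarket. An audience that reacts to the posterior mean may learn that a valuation is extreme, provided that its estimate does not move. An audience that deals only with the winner may learn about the losers. We ask whether all the payments required for incentives can be collected through such harmless information, and give three answers.

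**First**, suppose the aftermarket responds to each agent through one monotone statistic, as in models of reputational bidding. Under a single-crossing condition, every regular mechanism with hidden transfers is replicated exactly with bounded public transfers (Theorem 1). Regularity is automatic when there are finitely many signals. Truthful reporting remains an exact equilibrium, and every type keeps her expected payment and payoff. The joint distribution of valuations, allocations and aftermarket responses is unchanged.

**Second**, consider any aftermarket whose response solves finitely many continuous moment conditions, and a regular mechanism whose signal is that response. The only obstacle is a finite-dimensional space of statistics with which expected payments must be uncorrelated (Theorem 2). If they are, exact replication with bounded transfers is possible. If they are not, even approximation with uniformly integrable transfers is impossible. This answers the question of Bos and Pollrich for this class, when the outcome to be approximated includes the aftermarket's response. Example 3 shows that uniformly bounded approximation can also fail under their weaker definition.

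**Third**, suppose the aftermarket concerns only the winner, as in Dworczak (2020), and depends in an arbitrary way on the posterior about her. We characterize the replicable mechanisms among those with monotone allocation rules (Theorem 3). They include all cutoff mechanisms.

All results concern Bayes-Nash equilibrium with risk-neutral agents and independent atomless valuations. The bound on transfers depends on the mechanism. Interim participation constraints are preserved, but ex post ones need not be.

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 contains the theorems, their proofs and examples. Section 5 concludes.

## 2 Related Literature

The closest paper is Bos and Pollrich (2026). We use their model and their device of encoding the signal in the transfers. Their theorem covers all continuous belief-dependent payoffs and has an approximate conclusion. We put structure on the aftermarket and obtain exact conclusions. Goeree (2003), Giovannoni and Makris (2014) and Bos and Pollrich (2025) study auctions with signaling bidders. Calzolari and Pavan (2006) and Dworczak (2020) study disclosure to an aftermarket, and Rivera Mora (2024) gives a revelation principle for belief-dependent preferences.

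Randomizing payments to protect privacy is a known idea. Huang and Kannan (2012) add noise to public payments to obtain differential privacy. Eilat, Eliaz and Mu (2023) minimize the mutual information between the winner's value and her price among strategy-proof auctions, and find random payments optimal under interim participation constraints. Our two-point lotteries are in the same spirit. Theorem 3 implies that the winner's privacy loss from payments can be exactly zero, even when all payments are public, if Bayesian incentives suffice and losers may pay and be paid.

Strack and Yang (2024) and He, Sandomirskiy and Tamuz (2021) study signals that are independent of a protected variable, and Xu and Zhao (2025) study constraints on posterior means. Kuwahara, Mikami and Yamamoto (2026) use atomless types and public signals that preserve conditional moments to reproduce private recommendations. Their designer observes types. Ours must elicit them, so the public variable must have a prescribed expectation for every type. Our results determine when that equation can be solved. The description of an audience by a first-order condition follows the persuasion literature, for example Kolotilin, Corrao and Wolitzky (2025).

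## 3 Preliminaries

There are $n\ge1$ agents and one object. Valuations $v_i\in V_i=[\underline v_i,\overline v_i]$ are independent, with atomless distributions $F_i$. Write $V=\prod_iV_i$ and $F=\bigotimes_iF_i$. The allocation is $k\in K=\{0,\dots,n\}$, where $0$ means no sale.

The aftermarket observes $k$, holds a posterior $\mu\in\Delta(V)$, and takes a *response* $a=\alpha(k,\mu)$ in a Polish space $A$. Agent $i$ obtains $u_i(v_i,k,a)-t_i$, where
$$u_i(v_i,k,a)=v_i\mathbf 1_{\{k=i\}}+\varphi_i(v_i,k,a)$$
and $\varphi_i$ is bounded. All functions are measurable.

**Aftermarkets.** The aftermarket is *finite-dimensional* if there is a bounded $\psi:V\times K\times A\to\mathbb R^d$ such that
$$\alpha(k,\mu)=a\quad\Longleftrightarrow\quad\int\psi(v,k,a)\,\mu(dv)=0.\tag{1}$$
This covers arbitrary dependence on finitely many posterior moments, with $\psi=\xi(v)-a$. It also covers smooth concave games among outsiders with a unique interior equilibrium, where (1) lists the first-order conditions.

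A finite-dimensional aftermarket is *scalar* if $A=V$ and $\psi=(\psi_i(v_i,k,a_i))_{i=1}^n$, where:

- **(S1)** $\psi_i(\cdot,k,a_i)$ is strictly increasing and vanishes at $a_i$.
- **(S2)** If $\psi_i(\cdot,k,a_i)$ and $\psi_i(\cdot,k',a_i')$ are proportional on a set of positive $F_i$-measure, they are proportional on $V_i$.

Thus agent $i$ is treated as if her valuation were $a_i$. The posterior mean corresponds to $\psi_i=v_i-a_i$, and the mean of a continuous strictly increasing function $g$ to $\psi_i=g(v_i)-g(a_i)$. Condition (S2) holds in these cases, and whenever $\psi_i$ is real-analytic in $v_i$.

The aftermarket is *winner-based* if $a$ is the marginal of $\mu$ on the winner's valuation $v_k$, and $\varphi_i$ does not depend on $a$ when $k\ne i$. When $k=0$, the response is a fixed symbol and we set $v_0=0$. The winner's payoff may depend on the posterior about her in any way.

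**Mechanisms with Signals.** By the revelation principle we consider direct mechanisms. A *signaling mechanism* draws a public outcome $x=(k,s)\in X=K\times S$ from a kernel $\pi(dx\mid v)$, where $S$ is standard Borel. It also charges hidden transfers, with interim expectations $T_i(v_i)$.

Let $P$ be the law of $(v,x)$ under truthful reporting, $\lambda$ the law of $x$, and $\mu_x$ the posterior after $x$. Put $a(x)=\alpha(k,\mu_x)$ and $\psi_x(v)=\psi(v,k,a(x))$. We write $\mathbb E[\,\cdot\mid v_i]$ for the integral against $\pi(dx\mid v)F_{-i}(dv_{-i})$, which is defined for every report $v_i$. Let $Q_i(v_i)$ be the interim winning probability. Type $v_i$ who reports $v_i'$ obtains
$$U_i(v_i,v_i')=\iint u_i(v_i,k,a(x))\,\pi(dx\mid v_i',v_{-i})\,F_{-i}(dv_{-i})-T_i(v_i').$$
Signaling mechanisms are always assumed incentive compatible: $U_i(v_i,v_i)\ge U_i(v_i,v_i')$ for all $i,v_i,v_i'$. Since $u_i$ is bounded, this implies that $T_i$ is bounded.

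**Mechanisms with Public Transfers.** A *public transfers mechanism* maps reports to a lottery over $(k,\mathbf t)\in K\times\mathbb R^n$. The aftermarket observes $(k,\mathbf t)$ and nothing else. The mechanism is *bounded* if all realized transfers lie in a bounded set. It *replicates* a signaling mechanism if:

- truthful reporting is optimal for every type, with beliefs given by Bayes' rule;
- the allocation rule and every type's interim transfer and payoff are the same;
- the law of $(v,k,a)$ is the same or, for winner-based aftermarkets, the law of $(k,v_k,a)$ is the same.

**Regularity.** Let $D_i\subset X$ be the set of outcomes that *disclose* $v_i$, meaning that the $i$th marginal of $\mu_x$ is a point mass. Let $f_i(\cdot\mid x)$ be the density, with respect to $F_i$, of the absolutely continuous part of this marginal. A signaling mechanism is *regular* if, for each $i$:

- **(R1)** For almost every $x\notin D_i$, we have $\int f_i(\cdot\mid x)\,dF_i>0$, and $v_i$ is not $\mu_x$-almost surely a function of $v_{-i}$.
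- **(R2)** There is $\eta>0$ such that, for almost every $v_i$,
$$P(D_i\mid v_i)+\int\min\{f_i(v_i\mid x),1\}\,\lambda(dx)\ge\eta .$$

Condition (R2) is of Doeblin type. It says that each type is, with probability bounded away from zero, either disclosed or indistinguishable from a random member of the population.

Every mechanism with finitely many signals is regular. Indeed, $\mu_x\ll F$ whenever $\lambda(x)>0$, which gives (R1). Moreover $\sum_x\lambda(x)f_i(v_i\mid x)=1$, so $f_i(v_i\mid x)\ge1$ for some such $x$, which gives (R2). Regularity also allows infinitely many signals. For instance, the efficient auction with identically distributed valuations is regular if it discloses all reports, the highest report, or the second-highest report. To check (R2) in these cases, treat types above and below the median separately.

## 4 Results

We begin with scalar aftermarkets, turn to general finite-dimensional and winner-based ones, and close with examples.

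**Theorem 1 (Exact Equivalence).** *Consider a scalar aftermarket and a regular signaling mechanism. Suppose that each agent $i$ satisfies at least one of the following conditions.*

*(a) The payoff $\varphi_i$ depends on $(k,a)$ only through $\mathbf 1_{\{k=i\}}$ and $a_i$. For fixed $a_i$, the gain from winning $\Delta_i(v_i,a_i)=u_i(v_i,i,a)-u_i(v_i,0,a)$ is strictly increasing in $v_i$.*

*(b) The interim winning probability $Q_i$ is strictly increasing.*

*Then a bounded public transfers mechanism replicates the signaling mechanism.*

Condition (a) holds for every payoff of the form $\varphi_i(v_i,a_i)$. This includes all bounded functions of the agent's posterior mean, whether concave, convex or discontinuous. Under (b), an agent may also care about her rivals' reputations and about who wins.

The proof uses two lemmas, which also serve for the later theorems. For a finite-dimensional aftermarket, call a bounded function $\tau(v,x)$ *neutral* if
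$$\int\tau(v,x)\,\psi_x(v)\,\mu_x(dv)=0\quad\text{for almost every }x.$$
For a winner-based aftermarket, call it neutral if $\mathbb E[\tau\mid x,v_k]=\mathbb E[\tau\mid x]$ almost surely on $\{k\neq0\}$. In both cases the neutral functions form a linear space that contains every bounded function of $x$. Reweighting $\mu_x$ by a positive neutral function, and normalizing, leaves the response unchanged for almost every $x$.

**Lemma 1.** *Let the aftermarket be finite-dimensional or winner-based. Suppose that for each $i$ there is a neutral $\tau_i$ with $\mathbb E[\tau_i\mid v_i]=T_i(v_i)$ almost everywhere. Then a bounded public transfers mechanism replicates the signaling mechanism.*

*Proof.* On the null set of reports $v_i$ at which the equation fails, redefine $\tau_i(v,x)=T_i(v_i)$. The function remains neutral, and the equation now holds for every report.

Fix a measurable injection $e:S\to[0,1]$ and a number $B>1+\sum_i\sup|\tau_i-e|$. Given reports $v$, draw $x=(k,s)$ from $\pi$. Then draw $\sigma\in\{-1,1\}^n$ with probability
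$$\rho_\sigma(v,x)=2^{-n}\Big(1+\frac1B\sum_i\sigma_i\big(\tau_i(v,x)-e(s)\big)\Big),$$
and charge $t_i=\sigma_iB+e(s)$. These probabilities are positive and sum to one. The expectation of $t_i$ given $(v,x)$ is $\tau_i(v,x)$.

Observing $(k,\mathbf t)$ is equivalent to observing $(x,\sigma)$. The resulting posterior is $\mu_x$ reweighted by the neutral function $\rho_\sigma$, so the response is $a(x)$. On the exceptional null set of outcomes $x$, assign the belief $\mu_x$. The law of $(v,k,a)$ is therefore unchanged, and so are $T_i(v_i')$ and $U_i(v_i,v_i')$ for all $v_i,v_i'$. $\square$

For a finite-dimensional aftermarket, call $h\in L^\infty(F_i)$ a *secret* about agent $i$ if there is a measurable $c:X\to\mathbb R^d$ such that
$$h(v_i)=c(x)\cdot\psi_x(v)\qquad P\text{-almost surely}.\tag{2}$$
Secrets form a linear space $H_i$. By (1), a secret satisfies $\mathbb E[h\mid x]=0$. Any further information that moved its expectation would also move the response.

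**Lemma 2.** *Let the aftermarket be finite-dimensional and let (R2) hold. Then $H_i$ is finite-dimensional. A function $g\in L^\infty(F_i)$ equals $\mathbb E[\tau\mid v_i]$ for some neutral $\tau$ if and only if $\int gh\,dF_i=0$ for all $h\in H_i$.*

*Proof.* Normalize $|\psi|\le1$. Let $R\subset L^\infty(F_i)$ be the space of functions $\mathbb E[\tau\mid v_i]$ with $\tau$ neutral. If $h\in H_i$ and $\tau$ is neutral, then $\mathbb E[h\tau\mid x]=c(x)\cdot\int\tau\psi_x\,d\mu_x=0$. Hence $H_i\perp R$.

*Step 1: a family of neutral functions.* The law of $(v_i,x)$ is the sum of $f_i\,d(F_i\otimes\lambda)$ and a measure carried by an $F_i\otimes\lambda$-null set $Z$. Let $w=\min\{1,1/f_i\}$ off $Z$ and $w=0$ on $Z$, and let $p=\min\{f_i,1\}$. Weighting the law of $(v_i,x)$ by $w$ gives the measure $p\,d(F_i\otimes\lambda)$.

Let $\bar\psi(v_i,x)$ be a version of $\mathbb E[\psi_x(v)\mid v_i,x]$ bounded by one. For a bounded function $\gamma$ on $V_i$, define
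$$G(x)=\int p\,\bar\psi\bar\psi^{\top}dF_i,\qquad b_\gamma(x)=\int p\,\gamma\,\bar\psi\,dF_i .$$
If $Gc=0$, then $c\cdot\bar\psi=0$ almost everywhere on $\{p>0\}$, and so $c\cdot b_\gamma=0$. Thus $b_\gamma$ lies in the range of the symmetric matrix $G$. Writing $G^+$ for the Moore-Penrose inverse, we have $GG^+b_\gamma=b_\gamma$.

Let $X_L=\{x\notin D_i:\|G(x)^+\|\le L\}$, with $L$ so large that $\lambda(X\setminus(D_i\cup X_L))\le\eta/2$. Define the bounded function
$$\tau_\gamma=\gamma(v_i)\,\mathbf 1_{D_i}(x)+w(v_i,x)\Big[\gamma(v_i)-\bar\psi(v_i,x)^{\top}G(x)^+b_\gamma(x)\Big]\mathbf 1_{X_L}(x).$$
For $x\in D_i$ it is $\mu_x$-almost surely constant. For almost every $x\in X_L$,
$$\int\tau_\gamma\psi_x\,d\mu_x=\int\tau_\gamma\bar\psi\,d\mu_x=b_\gamma-GG^+b_\gamma=0 .$$
Hence $\tau_\gamma$ is neutral.

*Step 2: $R$ has finite codimension.* We have $\mathbb E[\tau_\gamma\mid v_i]=\delta\gamma-J\gamma$ almost everywhere. Here
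$$\delta(v_i)=P(D_i\mid v_i)+\int_{X_L}p(v_i,x)\,\lambda(dx),$$
and $J$ is the integral operator on $L^2(F_i)$ with kernel
$$\kappa(v_i,v_i')=\int_{X_L}p(v_i,x)\,p(v_i',x)\,\bar\psi(v_i,x)^{\top}G(x)^+\bar\psi(v_i',x)\,\lambda(dx).$$
By (R2), $\eta/2\le\delta\le2$ almost everywhere. The kernel is symmetric and bounded by $L$. So $J$ is self-adjoint and compact, and it maps $L^2$ into $L^\infty$.

By the Fredholm alternative, $\delta-J$ has a finite-dimensional null space $N\subset L^2(F_i)$, and its range is $N^\perp$. If $(\delta-J)\gamma=g$ and $g$ is bounded, then $\gamma=(g+J\gamma)/\delta$ is bounded. It follows that $N\subset L^\infty$, and that $R$ contains every bounded $g\perp N$.

Let $N_0=\{h\in N:h\perp R\}$, and let $\Pi$ be the orthogonal projection onto $N$. Then $\Pi R$ is the orthogonal complement of $N_0$ in $N$. Since $R$ contains every bounded function annihilated by $\Pi$,
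$$R=\{g\in L^\infty(F_i):g\perp N_0\}.\tag{3}$$

*Step 3: $N_0=H_i$.* Take $h\in N_0$ and regress it on $\psi_x$ under $\mu_x$:
$$c(x)=\Big(\int\psi_x\psi_x^\top d\mu_x\Big)^{+}\int h\,\psi_x\,d\mu_x,\qquad r=h-c(x)\cdot\psi_x .$$
The function $\tau=r/(1+|c(x)|)$ is bounded and neutral. Since $h\perp R$, conditioning on $x$ gives
$$0=\mathbb E[h\tau]=\mathbb E\big[r^2/(1+|c(x)|)\big].$$
Thus $r=0$ almost surely, and $h\in H_i$.

Conversely, take $h\in H_i$ and let $g$ be $h$ minus its projection onto $N_0$. By (3), $g\in R$. Hence $0=\int hg\,dF_i=\int g^2\,dF_i$, and $h\in N_0$. $\square$

*Proof of Theorem 1.* By Lemmas 1 and 2, it suffices to show that $\int hT_i\,dF_i=0$ for every $i$ and every secret $h\in H_i$. Fix a version of $h$. For almost every $x$,
$$h(v_i)=\sum_jc_j(x)\,\psi_j(v_j,k,a_j(x))\qquad\mu_x\text{-almost surely}.$$

*Step 1: only agent $i$'s term matters.* If $x\in D_j$, the $j$th term is $\mu_x$-almost surely constant. By (1) it is zero, so we may set $c_j(x)=0$. Suppose instead that $x\notin D_j$, $j\ne i$ and $c_j(x)\ne0$. By (S1) the equation can be solved for $v_j$ as a function of $v_{-j}$, which (R1) excludes. Therefore
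$$h(v_i)=\ell_x(v_i)\quad P\text{-almost surely},\qquad\text{where }\ell_x=c_i(x)\,\psi_i(\cdot,k,a_i(x)).$$

*Step 2: where a secret is nonzero, the agent's reputation is fixed.* Let $\mathcal L$ be the set of functions $\ell=c\,\psi_i(\cdot,k,m)$, with $c\ne0$, for which $W_\ell=\{h=\ell\}$ has positive $F_i$-measure. By (S1) and (S2), two distinct members of $\mathcal L\cup\{0\}$ agree only on a null set. So the sets $W_\ell$ are disjoint up to null sets, and $\mathcal L$ is countable.

By (R1), $\ell_x\in\mathcal L\cup\{0\}$ for almost every $x$. Almost surely, $v_i$ avoids the countably many null sets on which two members agree. Consequently the events $\{v_i\in W_\ell\}$ and $\{\ell_x=\ell\}$ coincide almost surely, and $h=0$ almost everywhere outside $\bigcup_\ell W_\ell$.

Fix $\ell\in\mathcal L$, write $W=W_\ell$, and let $m$ be the unique zero of $\ell$. On $\{\ell_x=\ell\}$ we have $a_i(x)=m$. After removing a null set from $W$, every report in $W$ therefore induces $a_i=m$ with probability one. Multiplying $\mathbb E[h\mid x]=0$ by the indicators of $\{\ell_x=\ell\}$ and of $\{\ell_x=\ell,\,k=i\}$, and taking expectations, gives
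$$\int_W\ell\,dF_i=0,\qquad\int_W\ell\,Q_i\,dF_i=0.\tag{4}$$

*Step 3: incentive compatibility.* The function $Q_i$ is nondecreasing on $W$. Under (b) this is assumed. Under (a), for $v_i,v_i'\in W$, the payoff $U_i(v_i,v_i')$ equals
$$Q_i(v_i')\,\Delta_i(v_i,m)-T_i(v_i')\tag{5}$$
plus a term that does not depend on $v_i'$. Adding the two incentive constraints between $v_i$ and $v_i'$ gives monotonicity.

Choose $q$ such that, on $W$, $Q_i\le q$ below $m$ and $Q_i\ge q$ above $m$. Then $\ell\,(Q_i-q)$ does not change sign on $W$, and by (4) its integral is zero. So $Q_i=q$ almost everywhere on $W$.

Under (b) this is impossible, because $F_i$ is atomless. Then $\mathcal L$ is empty and $h=0$. Under (a), expression (5) and incentive compatibility make $T_i$ almost everywhere constant on $W$. By (4), $\int_WhT_i\,dF_i=0$. Summing over $\mathcal L$ completes the proof. $\square$

The argument has a statistical part and an economic part. Lemma 2 shows that neutral payments generate every interim payment schedule, up to finitely many linear restrictions. In a scalar aftermarket, each restriction concerns a group of types that the mechanism singles out and gives a common reputation. Winning is then not good news within the group. Since higher types win weakly more often, all members must win equally often, and so they pay the same amount. Incentive compatibility thus enforces the restrictions by itself.

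With a richer aftermarket the restrictions can bind, but they remain the only obstacle. To state this, we describe a mechanism by its coarsest signal, which announces just the response. By (1), pooling outcomes with the same $(k,a)$ changes no response and no payoff.

**Theorem 2 (Bounded Approximation and Exact Replication).** *Let the aftermarket be finite-dimensional, with $\psi$ continuous. Consider a regular signaling mechanism in which $s=a(x)$ almost surely. Then each $H_i$ is finite-dimensional, and the following statements are equivalent.*

*(i) A bounded public transfers mechanism replicates it.*

*(ii) There is a sequence of public transfers mechanisms with uniformly integrable transfers such that, under truthful reporting, the law of $(v,k,a)$ converges weakly to that of the signaling mechanism, and each agent's interim transfer converges to $T_i$ in $L^1(F_i)$. These mechanisms need not be incentive compatible.*

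*(iii) $\int hT_i\,dF_i=0$ for every $i$ and every $h\in H_i$.*

*Proof.* Lemmas 1 and 2 give finite dimension and show that (iii) implies (i). A constant sequence shows that (i) implies (ii).

Assume (ii). The laws of $(v,k,a,\mathbf t)$ along the sequence are tight, so a subsequence converges weakly to a law $P^*$. Under $P^*$, the triple $(v,k,a)$ is distributed as in the signaling mechanism.

In each mechanism of the sequence, $a$ is the response to $(k,\mathbf t)$. By (1), the expectation of $\psi(v,k,a)\,\gamma(k,a,\mathbf t)$ is zero for every bounded continuous $\gamma$. This passes to the limit, so
$$\mathbb E^*[\psi(v,k,a)\mid k,a,\mathbf t]=0 .$$
By uniform integrability, $t_i$ is $P^*$-integrable and $\mathbb E^*[t_i\gamma(v_i)]=\int T_i\gamma\,dF_i$ for every continuous $\gamma$ on $V_i$. Hence $\mathbb E^*[t_i\mid v_i]=T_i(v_i)$.

Let $h\in H_i$. Because $x=(k,a)$, equation (2) involves only $(v,k,a)$, so it also holds under $P^*$. Thus $\mathbb E^*[h(v_i)\mid k,a,\mathbf t]=0$, and
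$$\int hT_i\,dF_i=\mathbb E^*[h(v_i)\,t_i]=0.\qquad\square$$

Uniformly bounded transfers are uniformly integrable. In this class, therefore, they can approximate only what they can implement exactly.

**Remark 1 (A spanning condition).** Suppose $a=\int\xi\,d\mu$ for a bounded $\xi:V\to\mathbb R^d$, where $1,\xi_1,\dots,\xi_d$ are linearly independent in $L^2(F)$. Suppose there are finitely many signals and each on-path posterior has the same null sets as $F$. Then (2) forces $c(x)$ and $c(x)\cdot a(x)$ to be constant in $x$. If the on-path responses do not lie in a hyperplane, there are no nonzero secrets, and Lemmas 1 and 2 give exact replication. This resembles the rank condition of Crémer and McLean (1988).

A winner-based aftermarket imposes infinitely many conditions at each outcome and requires a different construction. Call an allocation rule *monotone* if $\pi(\{j\}\times S\mid v)$ is nondecreasing in $v_j$, for every agent $j$ and every $v_{-j}$. Call a signaling mechanism a *cutoff mechanism* if the same is true of $\pi(\{j\}\times S'\mid v)$ for every measurable $S'\subset S$. The cutoff rules of Dworczak (2020) have this property: a higher report beats more realizations of the cutoff, and the signal does not otherwise depend on the winner's report.

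**Theorem 3 (Winner-Based Aftermarkets).** *Consider a winner-based aftermarket and a signaling mechanism with a monotone allocation rule. A bounded public transfers mechanism replicates it if and only if, for each $i$, there are a bounded $g_i:A\to\mathbb R$ and a constant $C$ such that*
$$\Big|T_i(v_i)-\mathbb E\big[g_i(a)\mathbf 1_{\{k=i\}}\mid v_i\big]\Big|\le C\,\big(1-Q_i(v_i)\big)\quad\text{for almost every }v_i.\tag{6}$$
*Every cutoff mechanism satisfies (6). So does every mechanism with $\sup Q_i<1$ for all $i$.*

Regularity is not required here.

*Proof. Necessity.* In a replicating mechanism, let $g_i(a)=\mathbb E[t_i\mid k=i,a]$. On $\{k=i\}$, the conditional law of $v_i$ given $(k,\mathbf t)$ is $a$. So $v_i$ and $\mathbf t$ are independent given $k=i$ and $a$, and
$$\mathbb E[t_i\mathbf 1_{\{k=i\}}\mid v_i]=\mathbb E[g_i(a)\mathbf 1_{\{k=i\}}\mid v_i].$$
The right side is determined by the law of $(k,v_k,a)$, so it is the same in both mechanisms. The remaining part of $T_i$ is paid upon losing. This gives (6), with $C$ the bound on transfers.

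*Sufficiency.* We first modify the signal. Draw $k$ as before. If $k=j\ne0$, draw $s$ from its original distribution conditional on $j$ reporting $v_j$ and winning against truthful opponents. The choice is arbitrary if $Q_j(v_j)=0$ or $k=0$. On $\{k\neq0\}$ the law of $(k,v_k,s)$ is unchanged, so we can keep the responses $a(x)$. Since losers do not care about the response, every $U_i(v_i,v_i')$ is unchanged too. In the modified mechanism, $s$ is independent of $v$ given $(k,v_k)$.

Fix $i$. By (6), there is a bounded function $r$ such that, almost everywhere,
$$T_i(v_i)=\mathbb E[g_i(a)\mathbf 1_{\{k=i\}}\mid v_i]+(1-Q_i(v_i))\,r(v_i).\tag{7}$$
We will charge $i$ an average of $r(v_i)$ when she loses, without revealing anything about the winner.

Fix an agent $j\ne i$ who wins with positive probability. Let $p(v_i,v_j)$ be the probability that $j$ wins given these two reports. It is nondecreasing in $v_j$. Choose $v^*$ with $Q_j(v^*)>0$ and $\theta:=F_j([v^*,\overline v_j])>0$. Define
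$$M(v_i)=\int p(v_i,\cdot)\,dF_j,\qquad M^*(v_i)=\int_{v_j\ge v^*}p(v_i,\cdot)\,dF_j .$$
Monotonicity gives $M^*\ge\theta M$. With the convention $0/0=0$, let
$$\bar r=\frac{\int rM\,dF_i}{\int M\,dF_i},\qquad\gamma=(r-\bar r)\frac{M}{M^*},\qquad b(v_j)=\int\gamma\,p(\cdot,v_j)\,dF_i,$$
and
$$\tau_{ij}(v_i,v_j)=\bar r+\mathbf 1_{\{v_j\ge v^*\}}\left[\gamma(v_i)-\frac{b(v_j)}{Q_j(v^*)}\cdot\frac{p(v_i,v^*)}{p(v_i,v_j)}\right].$$
This function is bounded, because $M/M^*\le1/\theta$ and the last ratio is at most one.

Since $\int p(\cdot,v^*)\,dF_i=Q_j(v^*)$, we have
$$\int(\tau_{ij}-\bar r)\,p\,dF_i=0\quad\text{for every }v_j.\tag{8}$$
Moreover $\int_{v_j\ge v^*}b\,dF_j=\int\gamma M^*dF_i=\int(r-\bar r)M\,dF_i=0$. Therefore
$$\int\tau_{ij}\,p\,dF_j=\bar rM(v_i)+\gamma(v_i)M^*(v_i)=r(v_i)M(v_i).\tag{9}$$

Set $\tau_i=g_i(a(x))$ when $k=i$, $\tau_i=\tau_{ij}$ when such an agent $j$ wins, and $\tau_i=r(v_i)$ otherwise. By (8) and the conditional independence of the signal, $\mathbb E[\tau_i\mid x,v_j]$ is constant on $\{k=j\}$. So $\tau_i$ is neutral. By (7) and (9), its interim expectation is $T_i$. Lemma 1 now applies.

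*The two special cases.* If $\sup Q_i<1$, take $g_i=0$. For a cutoff mechanism, let $\nu$ be the law of $x$ after the report $\overline v_i$ minus its law after the report $v_i$. This signed measure has total mass zero and is nonnegative on $\{k=i\}$. Its negative part therefore has mass at most $1-Q_i(v_i)$, and its total variation is at most $2(1-Q_i(v_i))$. The two incentive constraints between $v_i$ and $\overline v_i$ give
$$|T_i(\overline v_i)-T_i(v_i)|\le2\sup|u_i|\,(1-Q_i(v_i)).$$
Hence (6) holds with the constant function $g_i=T_i(\overline v_i)$. $\square$

In this construction the winner's expected payment depends only on what the aftermarket is meant to learn. The rest is collected when she loses. In a cutoff mechanism, a type who rarely loses faces almost the same lottery as the highest type, so little remains to be collected from her. This keeps the payments bounded.

The following examples have two bidders with valuations uniform on $[0,1]$. The target mechanism allocates efficiently and announces only the winner. We write $y$ for the winner's valuation and $z$ for the loser's.

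**Example 1 (Reputational bidding).** Let each bidder obtain $\varphi(a_i)$, where $a_i$ is her posterior mean and $\varphi$ is any bounded function. The winner's reputation is $2/3$ and the loser's is $1/3$. With $\beta=\varphi(2/3)-\varphi(1/3)$, the transfers $T(v)=v^2/2+\beta v$ are incentive compatible.

The following public rule replicates this mechanism. The winner pays $5/12+\beta$ and the loser receives $1/12$. A fair coin then selects one of them, who either pays a surcharge of $1/2$ or receives a rebate of $1/10$. The surcharge has probability $(5y-3)^2/9$ if the winner is selected, and $(5z-2)^2/9$ if the loser is.

A bidder who reports $v$ pays on average
$$v\Big(\frac5{12}+\beta+\frac{10v^2-12v+3}{12}\Big)+(1-v)\Big(-\frac1{12}+\frac{10v^2-8v+1}{12}\Big)=\frac{v^2}2+\beta v .$$
The selected bidder's posterior mean does not move, because
$$\int_0^1\big(y-\tfrac23\big)(5y-3)^2\,y\,dy=0=\int_0^1\big(z-\tfrac13\big)(5z-2)^2(1-z)\,dz .$$
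Neither does her rival's, because $\mathbb E[z\mid y]$ and $\mathbb E[y\mid z]$ are affine.

**Example 2 (Full privacy for the winner).** Let $\varphi_i=0$ and $T(v)=v^2/2$, as in the second-price auction. Charge the winner $1/2$. Let the loser pay $1/6$ with probability $(1+y-2z)/2$, and receive $1/2$ otherwise. The interim payment is
$$\frac v2+\int_v^1\Big(\frac{y-2v}3-\frac16\Big)dy=\frac{v^2}2 .$$
Given $y$, the loser's valuation is uniform on $[0,y]$, so she pays with probability $1/2$ whatever $y$ is. Given who wins, the entire payment vector is independent of the winner's valuation.

**Example 3 (Two audiences).** Let $\xi(v)=(v,v^2)$, and let $m=(m_1,m_2)$ be the posterior expectation of $\xi(v_i)$. Suppose bidder $i$ obtains
$$(2m_1-m_1^2)+(2m_2-m_2^2).$$
Either term alone is covered by Theorem 1. The target moments are $m^*(1)=(2/3,1/2)$ after winning and $m^*(0)=(1/3,1/6)$ after losing. Again $T(v)=v^2/2+\beta v$ for a constant $\beta$. The function $h(v)=6v^2-6v+1$ has mean zero after both outcomes, so it is a secret. But $\int_0^1 hT\,dv=1/60$.

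Here uniformly bounded approximation fails even in the sense of Bos and Pollrich (2026), which does not require responses to converge. Take any public transfers mechanism and strategy profile, with Bayesian beliefs. Suppose bidder 1's interim winning probabilities, transfers and payoffs are within $\varepsilon\in(0,1/60)$ of their targets.

Her expected reputational payoff is $5/3-\mathbb E|m|^2$, and it is within $3\varepsilon$ of its target. Thus $\mathbb E|m|^2\le Y+3\varepsilon$, where $Y=(|m^*(0)|^2+|m^*(1)|^2)/2$. Since $\omega=\mathbf 1_{\{k=1\}}$ is observed,
$$\mathbb E|m-m^*(\omega)|^2=\mathbb E|m|^2-\mathbb E\big[|\xi(v_1)|^2-|\xi(v_1)-m^*(\omega)|^2\big].$$
The last expectation equals $Y$ at the target winning probabilities. Switching $\omega$ changes its integrand by at most $2$, so it is at least $Y-2\varepsilon$. Hence $\mathbb E|m-m^*(\omega)|^2\le5\varepsilon$.

Now $\mathbb E[h(v_1)\mid k,\mathbf t]=(-6,6)\cdot(m-m^*(\omega))$ has second moment at most $360\varepsilon$. Since $|h|\le1$, we also have $\mathbb E[h(v_1)t_1]\ge1/60-\varepsilon$. The Cauchy-Schwarz inequality gives
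$$\big(\mathbb E\,t_1^2\big)^{1/2}\ \ge\ \frac{1/60-\varepsilon}{\sqrt{360\,\varepsilon}},$$
which diverges as $\varepsilon\to0$.

**Remark 2 (Losers must pay or be paid).** In Examples 1 and 2, suppose only the winner made transfers. Her expected payment conditional on winning would be $T(v)/v$, which is strictly increasing. Her payment would then be correlated with her valuation, and her posterior mean would move.

**Remark 3 (The assumptions of Theorem 1).** Regularity cannot be dropped. Let there be one agent, who never receives the object. Her valuation is $v=\zeta+j$, with $\zeta$ uniform on $[0,1)$ and $j$ independent and uniform on $\{0,1,2\}$. The signal reveals $\zeta$ and a label that is "high" with probability $j/2$. The posterior mean $a$ is then $\zeta+1/3$ or $\zeta+5/3$. Let $\varphi=v\,g(a)$, where $g$ is continuous, zero below $4/3$ and one above $5/3$. The transfers $0,\frac12,\frac32$ for $j=0,1,2$ are incentive compatible, and condition (a) holds.

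In any replication, the response confines $v$ to two points and so determines the entire posterior. Transfers are then independent of $v$ given $a$. The middle type must therefore pay the average of the other two types' payments, a contradiction. Fixing $\zeta=0$ gives a counterexample with two signals and an atomic prior.

## 5 Conclusion

Hidden transfers can be replaced by bounded public ones, with no approximation, in two central cases. The first is regular mechanisms with a scalar aftermarket, under single crossing or strictly increasing winning probabilities. The second is cutoff mechanisms with a winner-based aftermarket. A mechanism of either kind that is optimal with hidden payments thus attains the same value with public ones, for any objective based on expected revenue and the distribution that replication preserves. For regular mechanisms with other continuous finite-dimensional aftermarkets, finitely many linear equations decide between exact replication and the failure of every uniformly bounded approximation.

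The constructions rely on risk neutrality and on transfers to and from losers. They also assume that the aftermarket acts on a common posterior. We leave open what can be replicated under ex post participation constraints, or when privately informed rival bidders form the audience.
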